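# A short proof of the binomial approximation to the Willshaw-Palm distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical analysis of the Willshaw associative memory treats the dendritic potential of a neuron as a binomial random variable. Knoblauch justified this for random pattern activity. He showed that, at maximal memory load and for fixed $d$, the difference between the true and the binomial $d$-th central moment vanishes if $(k/m)(\ln\frac{n}{\epsilon l})^d\ln z\to0$. Here $m,n$ are the population sizes, $k,l$ the pattern activities, $z$ the size of the retrieval cue, and $\epsilon$ the error tolerance. This note proves the theorem from two elementary steps: Bonferroni's inequalities for a single stored pattern, and a term-by-term comparison of two expanded powers. Neither the exact distribution nor any formula for its moments is needed. The same argument covers fixed pattern activity, and also auto-association if the neuron belongs to its own cue with probability $O(k/m)$. For hetero-association with random activity, the total variation distance to the binomial distribution is shown to be at most the difference of the variances.

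**Key words.** associative memory, Willshaw model, binomial approximation, central moments, limited independence

**AMS subject classifications.** 60C05, 92B20

## 1. Introduction

An *associative memory* stores pairs of patterns so that a cue resembling the first pattern of a pair recalls the second. In the network of Steinbuch and Willshaw [15, 16] this is done with binary synapses. A synapse is switched on once the two neurons it connects have been active together. During retrieval a neuron fires if its *dendritic potential*, the number of active synapses it receives from the cue, reaches a threshold.

Estimates of storage capacity usually pretend that the synapses are independent, which makes the potential binomial. In reality all synapses on a neuron depend on how often that neuron was active during learning. Palm [10] and Palm and Sommer [11] justified the approximation for very sparse patterns, and rigorous retrieval results for logarithmic activity can be found in [3, 9]. Much larger activities become relevant when the synaptic matrix may be compressed [8].

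For this regime Knoblauch [6, Theorem 5.3] proved that the central moments of the true, or *Willshaw-Palm*, distribution approach the binomial ones for almost linear activities. His proof writes the distribution as a mixture of binomials, passes to its generating function, and obtains exact expressions for all moments. These rest on formulas for binomial moments and an identity for Stirling numbers from a companion paper [7]. The resulting double sums are then estimated separately for raw and for central moments. Fixed pattern activity is left aside there as the harder case. I know of no other proof of the theorem.

Here I show that the moments can be compared without computing them. The probability that a few given synapses are all silent differs from its value under independence by a small *relative* error. This error passes to every term of an expanded $d$-th power. The terms have small total weight, because at maximal load the cue meets few silent synapses.

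Two points of this plan are already in [6]: the expected number of silent synapses is logarithmic, and for random activity eq. 4.11 there is a sharper form of Lemma 3.1 below. The lemma is proved here in a different way, which applies to all variants of the model at once. Comparing moments term by term is a standard device in the theory of limited independence [12]; see [2, 5] for approximately independent variables. The contribution of this note is to observe that these simple tools replace the whole moment calculus.

Section 2 describes the model, and section 3 proves the two lemmas. Section 4.1 deduces the theorem. Sections 4.2 and 4.3 add convergence in total variation and the treatment of self-connections. The exact probabilities of [6, Theorem 3.2] are not used, but appendix A recovers them in a few lines.

## 2. The binary network and its binomial approximation

**2.1. Stored patterns and dendritic potentials.** The network stores $M$ independent, identically distributed pairs of address patterns $\mathbf u^\mu\in\{0,1\}^m$ and content patterns $\mathbf v^\mu\in\{0,1\}^n$ in the matrix

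$$A_{ij}=\min\Big(1,\ \tilde A_{ij}+\sum_{\mu=1}^M u_i^\mu v_j^\mu\Big).$$

The binary noise entries $\tilde A_{ij}$ are independent of each other and of the patterns, and each is zero with probability $\tilde p_0>0$. Let $1\le k<m$ and $1\le l<n$, and put $p:=k/m$ and $q:=l/n$.

Two choices give four variants of the model.

- For *random activity* the components of $\mathbf u^\mu$ are independently one with probability $p$. For *fixed activity* $\mathbf u^\mu$ is uniform among the patterns with $k$ ones.
- For *hetero-association* $\mathbf v^\mu$ is independent of $\mathbf u^\mu$, with $\mathrm{pr}[v_j^\mu=1]=q$. For *auto-association* $\mathbf v^\mu=\mathbf u^\mu$, so that $m=n$ and $k=l$.

Fix a content neuron $j$ and a cue of $z$ address units chosen independently of the matrix. By symmetry we may label these units $1,\dots,z$. For auto-association we assume until section 4.3 that $j$ is not among them. The dendritic potential is $X:=\sum_{i=1}^zA_{ij}$, and its law is the Willshaw-Palm distribution. We will count the *silent* synapses instead,

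$$\xi_i:=1-A_{ij},\qquad Y:=\xi_1+\dots+\xi_z=z-X .$$

Let $F_i$ be the event $u_i^1=v_j^1=1$ that the first pair switches on synapse $i$. Its probability is $r=pq$, except that $r=p(k-1)/(m-1)$ for auto-association with fixed activity. Given $F_i$, another cue unit is active in $\mathbf u^1$ with probability $p$, $\frac{k-1}{m-1}$, or $\frac{k-2}{m-2}$, depending on the variant. Thus in every case

$$\mathrm{pr}(F_i)=r\le p,\qquad \mathrm{pr}(F_i\cap F_{i'})\le pr\quad(i\ne i').\tag{2.1}$$

For a set $S$ of $s$ cue units put $h_s:=\mathrm{pr}(\bigcup_{i\in S}F_i)$. Since the pairs and the noise are independent, all synapses in $S$ are silent with probability

$$\pi_s:=E\prod_{i\in S}\xi_i=\tilde p_0^{\,s}(1-h_s)^M.\tag{2.2}$$

In particular, one synapse is silent with probability $p_0:=\tilde p_0(1-r)^M$. The *memory load* is $p_1:=1-p_0$, and we write $a:=EY=zp_0$.

**2.2. The binomial approximation at maximal load.** The approximation replaces the $\xi_i$ by independent binary variables $\eta_i$ with mean $p_0$. Put $\hat Y:=\eta_1+\dots+\eta_z$. Then $\hat X:=z-\hat Y$ is binomial with parameters $z$ and $p_1$. The error in the $d$-th central moment is

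$$\Delta^{(d)}:=E(X-zp_1)^d-E(\hat X-zp_1)^d=(-1)^d\big(E(Y-a)^d-E(\hat Y-a)^d\big).\tag{2.3}$$

Asymptotic statements refer to sequences of networks with $m\to\infty$ and a fixed error tolerance $\epsilon>0$, where $\epsilon l<n-l$. Suppose the cue contains $c$ correct units. Here $z=c$ for a noise-free pattern part, and more generally we allow $z=O(c)$. The *maximal memory load* of the binomial theory [6, eq. 2.15] is

$$p_{1\epsilon}:=\Big(\frac{\epsilon l}{n-l}\Big)^{1/c}.$$

Put $L:=\ln\frac n{\epsilon l}$. From $1-e^{-x}\le x$ we get $c(1-p_{1\epsilon})\le L$, and from $n>(1+\epsilon)l$ we get $L>\ln(1+1/\epsilon)$. Hence $p_1=p_{1\epsilon}$ implies

$$1+a=O(L).\tag{2.4}$$

This is the only property of maximal load that we use. It survives rounding $M$ to an integer when $p\to0$, since one more stored pair multiplies $a$ by $1-r$.

## 3. Silent synapses and their moments

**3.1. Small sets of synapses.** The first lemma shows that a bounded number of synapses are nearly independent.

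LEMMA 3.1. *Let $d\ge2$ and $\gamma:=d^2p\le1$, and put $\delta:=p_0^{-\gamma}-1$. Then*

$$|\pi_s-p_0^s|\le\delta\,p_0^s\qquad\text{for }0\le s\le\min(d,z).\tag{3.1}$$

*Proof.* By Bonferroni's inequalities, the probability of a union is at most the sum of the single probabilities, and at least this sum minus the probabilities of the pairwise intersections. So eq. 2.1 gives

$$sr-\binom s2pr\le h_s\le sr .$$

Independent events of probability $r$ also satisfy eq. 2.1. Therefore $\hat h_s:=1-(1-r)^s$ lies in the same interval. Both numbers are at most $dp\le1/2$, and on $[0,1/2]$ the derivative of $\ln(1-x)$ is at most 2 in absolute value. With eq. 2.2 and $p_0\le e^{-Mr}$ we obtain

$$\Big|\ln\frac{\pi_s}{p_0^s}\Big|=M\,\big|\ln(1-h_s)-\ln(1-\hat h_s)\big|\le 2M\binom s2pr\le\gamma\ln\frac1{p_0}.$$

The claim follows from $|e^x-1|\le e^{|x|}-1$. ∎

**3.2. Moments of nearly independent indicators.** The second lemma transfers the relative error to the moments. It uses nothing else about the network.

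LEMMA 3.2. *If eq. 3.1 holds, then*

$$|\Delta^{(d)}|\le\delta\,E(\hat Y+a)^d\qquad\text{and}\qquad E(\hat Y+a)^d\le 2a\,(2a+d)^{d-1}.\tag{3.2}$$

*Proof.* Multiply out $(\xi_1+\dots+\xi_z-a)^d$ without collecting terms. Since $\xi_i^2=\xi_i$, every term has the form $\pm a^t\prod_{i\in S}\xi_i$ with $|S|\le d$. Replacing the $\xi_i$ by the $\eta_i$ changes its expectation by at most $\delta a^tp_0^{|S|}$. These bounds add up to $\delta E(\eta_1+\dots+\eta_z+a)^d$, which proves the first inequality.

If $\Pi$ is a product of $s$ distinct $\eta_i$, then

$$E[\Pi\cdot(\hat Y+a)]=\big(s+(z-s)p_0+a\big)E\Pi\le(2a+s)\,E\Pi .$$

Now $(\hat Y+a)^t$ is a nonnegative combination of such products with $s\le t$. Hence $E(\hat Y+a)^{t+1}\le(2a+t)E(\hat Y+a)^t$. Applying this for $t=0,\dots,d-1$ proves the second inequality. ∎

## 4. Comparison of the two distributions

**4.1. Central moments.** For hetero-association with random activity, the following is Theorem 5.3 of [6], together with the remark on symmetric networks that follows it there.

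THEOREM 4.1. *Consider any of the four variants of section 2.1 at maximal memory load, or at any load satisfying eq. 2.4. For every fixed $d$,*

$$\Delta^{(d)}\to0\qquad\text{if}\qquad\frac{k\,(\ln\frac n{\epsilon l})^d\ln z}{m}\to0.\tag{4.1}$$

*In particular, $\Delta^{(d)}\to0$ in each of the following cases:*

1. *for the given $d$, if $n$ is polynomially bounded in $m$ and $k=O(m/\log^{d+2}m)$, which for the variance is $k=O(m/\log^4m)$;*
2. *for every $d$, if $n$ is polynomially bounded in $m$ and $k=O(m^P)$ with fixed $P<1$;*
3. *for every $d$, if $m=n$ and $k=l=O(n/\log^2n)$.*

*Proof.* If $d\le1$ or $z=1$, then $\Delta^{(d)}=0$. So let $d,z\ge2$. By eq. 2.4 the condition in eq. 4.1 gives $p(1+a)^d\ln z\to0$. In particular $\gamma=d^2p\to0$ and $z^\gamma\to1$, and Lemma 3.1 applies for large $m$.

Since $p_0=a/z$, we have $a\delta=z^\gamma a^{1-\gamma}-a$. The inequality of the weighted arithmetic and geometric means gives $a^{1-\gamma}\le a+\gamma$, and $e^x-1\le xe^x$ gives $z^\gamma-1\le\gamma z^\gamma\ln z$. Thus

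$$a\delta\le\gamma z^\gamma(1+a\ln z),\tag{4.2}$$

and Lemma 3.2 yields

$$|\Delta^{(d)}|\le2\gamma z^\gamma(1+a\ln z)(2a+d)^{d-1}.\tag{4.3}$$

The right side is $O(p(1+a)^d\ln z)$, which proves eq. 4.1.

In cases 1 and 2 we have $L=O(\log m)$ and $z\le m$, so $pL^d\ln z=O(p\log^{d+1}m)\to0$. In case 3 we have $pL^d=p(\ln\frac1{\epsilon p})^d=O(p^{3/4})$, so $pL^d\ln z=O((\log n)^{-1/2})\to0$. ∎

The derivation of eq. 4.3 is not asymptotic. That bound holds at every memory load as soon as $d\ge2$ and $d^2k\le m$.

**4.2. Probabilities.** In [6] the two distributions are called asymptotically identical when their moments agree in the limit. For random activity they also agree in total variation, and the variance alone suffices for this. The argument uses the mixture representation of Buckingham and Willshaw [4]. It parallels a classical bound for mixed Poisson distributions [1, Theorem 1.C].

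THEOREM 4.2. *For random activity in the setting of section 2.1, and every set $T$ of integers,*

$$\big|\mathrm{pr}[X\in T]-\mathrm{pr}[\hat X\in T]\big|\le\Delta^{(2)}.$$

*Hence the total variation distance vanishes whenever Theorem 4.1 applies with $d=2$.*

*Proof.* Condition on $v_j^1,\dots,v_j^M$, and let $I$ be their sum. Then the $\xi_i$ are independent with common mean $Q:=\tilde p_0(1-p)^I$. Thus $EQ=p_0$, and two distinct $\xi_i$ have covariance $\mathrm{Var}\,Q$. It follows that $\Delta^{(2)}=z(z-1)\mathrm{Var}\,Q$.

Let $G(t_1,\dots,t_z)$ be the probability that the potential lies in $T$ when the synapses are independently silent with probabilities $t_1,\dots,t_z$. This function is affine in each variable and takes values in $[0,1]$ on the unit cube. So its pure second derivatives vanish, and its mixed second derivatives are at most 2 in absolute value there. Therefore $g(t):=G(t,\dots,t)$ satisfies $|g''|\le2z(z-1)$ on $[0,1]$.

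In Taylor's formula for $g(Q)$ at $p_0$ the linear term has mean zero. This gives $|Eg(Q)-g(p_0)|\le z(z-1)\mathrm{Var}\,Q$, which is the claim. ∎

**4.3. Auto-association with self-connections.** Now let the cue contain neuron $j$ itself with probability $\sigma$, and call the resulting potential $X^*$. The diagonal entry $A_{jj}$ has a different distribution from the other entries, but it can change the potential by at most one.

COROLLARY 4.3. *Consider auto-association with fixed $d\ge2$, $2\le z<n$, and $\sigma=O(k/n)$. If eq. 2.4 and the condition in eq. 4.1 hold, then*

$$E(X^*-EX^*)^d-E(\hat X-zp_1)^d\to0 .$$

*For random activity, the total variation distance between $X^*$ and $\hat X$ also vanishes.*

*Proof.* Let $J$ be an independent binary variable with mean $\sigma$. Start from a cue without $j$, and replace one of its units by $j$ if $J=1$. By symmetry this realizes $X^*$, and $|X^*-X|\le J$. With Theorem 4.2 this bounds the total variation distance by $\Delta^{(2)}+\sigma\to0$ for random activity.

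The centered variables $X^*-EX^*$ and $X-EX$ differ by at most $J+\sigma\le2$, and $|X-EX|\le Y+a$. By the mean value theorem and the independence of $J$, their $d$-th moments differ by at most

$$2\sigma d\,E(Y+a+2)^{d-1}\le2\sigma d\,3^{d-1}\big(1+E(Y+a)^d\big).$$

Expanding as in Lemma 3.2 gives $E(Y+a)^d\le(1+\delta)E(\hat Y+a)^d$, which is $O(L^d)$ by eqs. 3.2, 4.2, and 2.4. So the moments differ by $O(pL^d)\to0$, and Theorem 4.1 completes the proof. ∎

## 5. Conclusions

The convergence of the central moments rests on two properties of the model. A stored pair that switches on one synapse of a neuron switches on a given second one with probability at most $k/m$ (eq. 2.1). At maximal load, the cue meets only $O(\ln\frac n{\epsilon l})$ silent synapses on average (eq. 2.4). Neither property distinguishes fixed from random activity, which is why one proof serves for both. The results concern moments and absolute errors of probabilities. No claim is made about the relative error of very small tail probabilities, or about the necessity of the condition in eq. 4.1.

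## Appendix A. The exact probabilities

Choose the $z-x$ silent synapses, and multiply out $\prod(1-\xi_i)$ over the remaining $x$. By eq. 2.2,

$$W_z(x):=\mathrm{pr}[X=x]=\binom zx\sum_{s=0}^x(-1)^s\binom xs\,\pi_{z-x+s},\qquad\pi_s=\tilde p_0^{\,s}\big(1-q(1-b_s)\big)^M.\tag{A.1}$$

Here $b_s$ is the probability that $s$ given cue units are all inactive in $\mathbf u^1$, given $v_j^1=1$. It equals

$$(1-p)^s,\qquad\binom{m-s}k\Big/\binom mk,\qquad\binom{n-1-s}{k-1}\Big/\binom{n-1}{k-1}$$

for random activity, fixed-activity hetero-association, and fixed-activity auto-association, respectively.

If an auto-associative cue contains $j$, the potential is $X'+A_{jj}$, where $X'$ has law $W_{z-1}$. Then

$$\mathrm{pr}[X'+A_{jj}=x]=W_{z-1}(x-1)+\mathrm{pr}[X'=x,\,A_{jj}=0]-\mathrm{pr}[X'=x-1,\,A_{jj}=0].$$

The event $A_{jj}=0$ has probability $\bar p_0:=\tilde p_0(1-p)^M$. On this event neuron $j$ was never active, so only noise contributes to $X'$. Its conditional law is therefore the binomial law $\beta$ with parameters $z-1$ and $1-\tilde p_0$. Hence

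$$\mathrm{pr}[X^*=x]=(1-\sigma)W_z(x)+\sigma W_{z-1}(x-1)+\sigma\bar p_0\big(\beta(x)-\beta(x-1)\big).\tag{A.2}$$

Eqs. A.1 and A.2 are the four formulas of [6, Theorem 3.2], where they are obtained by two applications of the sieve formula. Special cases go back to [4, 10, 13] and, in the language of random intersection graphs, to [14].
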